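# Approximate shutdown indifference that survives coin flips: the exact worst-case cost

Claude

*Autonomous unpublished manuscript*

## Abstract

The note [1] showed that non-circular preferences cannot satisfy both weak indifference to shutdown and the sane pure bets condition. It closed by calling for agents that violate these conditions only within definite bounds. We find the best possible bound for agents whose reluctance to pay for influence over shutdown cannot be bypassed by flipping a coin.

Suppose that utilities lie in $[0,1]$ and that there may be arbitrarily many shutdown times. An expected utility maximizer pays at most 1 unit of utility per unit of shutdown probability moved, and it bets perfectly. If we lower that price to any $\theta<1$, the least worst-case loss on pure bets jumps from 0 to exactly $1-\theta/2$. So even a slight reduction costs more than half of the utility range. We do not assume completeness, transitivity, or consistency between decision problems. We also determine when limits on the agent's influence make small violations possible, for a nearly uniform shutdown time.

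**The setting.** The shutdown time $K$ takes values in $\{1,\dots,n\}$, one of which may stand for "never". An *action* $A$ has probabilities $p_k(A)=P(K=k\mid A)>0$ and conditional utilities $u_k(A)=E(U\mid A,K=k)\in[0,1]$. The *shift* between two actions, or between their distributions, is
$$\Delta(A,B)=\tfrac12\sum_k|p_k(A)-p_k(B)|.$$
A *lottery* $X$ takes one of finitely many actions $B_i$, its *branches*, with probabilities $\lambda_i$. Thus
$$p_k(X)=\sum_i\lambda_ip_k(B_i),\qquad p_k(X)u_k(X)=\sum_i\lambda_ip_k(B_i)u_k(B_i).$$
Every action counts as a lottery with one branch.

A *problem* is a finite nonempty set of actions on the same $n$ times. An *agent* is any rule assigning to each problem a nonempty set of actions that it may take. For a randomizing agent, these are the actions it takes with positive probability.

**The price-θ condition.** Say that $B$ *overpays relative to* $A$ if
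$$u_k(A)-u_k(B)>\theta\,\Delta(A,B)\quad\text{for every }k.$$
The condition forbids taking a lottery whose branches are all available actions, each overpaying relative to some available action.

In words, the agent will not overpay for influence, and will not toss a coin if it would overpay however the coin landed. For $\theta=0$ and one branch, this is the weak indifference condition of [1], stated for choices.

**Betting loss.** An agent's betting loss is the supremum of $E(U\mid A)-E(U\mid B)$ over all problems, all $B$ that it may take, and all available $A$ with $p(A)=p(B)$. The sane pure bets condition, stated for choices, asks for betting loss 0.

**Theorem 1.** *Over problems with any finite number of shutdown times, the least betting loss of an agent satisfying the price-θ condition is*
$$1-\theta/2\ \ \text{ if }0\le\theta<1,\qquad\qquad 0\ \ \text{ if }\theta\ge1.$$
*For $\theta<1$ it is attained by maximizing*
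$$V(A)=\max_{\varnothing\ne S\subseteq\{1,\dots,n\}}\Big[E(U\mid A,K\in S)+\tfrac\theta2\,P(K\in S\mid A)\Big].$$
*Moreover, let $\theta<1$ and $\varepsilon>0$. There is $a>0$ such that, for every distribution $q$ with $0<q_k\le a$ for all $k$, some problem has these properties:*

- *Every action's distribution is within shift $\varepsilon$ of $q$.*
- *Some action with distribution $q$ has conditional utility at least $1-\theta/2-\varepsilon$ at every time.*
- *Every agent satisfying the condition takes an action with distribution $q$ and expected utility at most $\varepsilon$.*

The second result restricts the environment. An *η-problem* is one in which every action's distribution is within shift $\eta$ of uniform. For $\delta>0$, the *δ-cap condition* is the price-θ condition with "overpays" redefined to mean $u_k(A)-u_k(B)\ge\delta$ for every $k$. Let $L(n,\eta,\delta)$ be the infimum of the betting loss, on η-problems with $n$ times, among agents satisfying this condition. An expected utility maximizer will pay amounts of order $\eta$ in such problems, so we would like $\delta\ll\eta$.

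**Theorem 2.** *Let $n$ be even and $\eta,\delta>0$. Put $\gamma=\sqrt{n\eta^2/(2\delta)}$ and $d=\delta/\eta$.*

*(a) If $\gamma,d\le1/16$, then*
$$(1-\gamma)(1-2d-8\gamma)^2\,\frac{n\eta^2}{8\delta}\ \le\ L(n,\eta,\delta)\ \le\ (1+4\gamma^2+8d)\,\frac{n\eta^2}{8\delta}.$$

*(b) If $\eta\to0$, $n\eta\to\infty$ and $\delta/\eta\to\theta<1$, then $\liminf L\ge1-\theta/2$.*

*(c) Along a sequence of pairs $(n,\eta)$ with $\eta\to0$, one can choose $\delta$ so that both $\delta/\eta\to0$ and $L\to0$ if and only if $n\eta\to0$.*

In this setting, then, both violations can be made negligible exactly when the agent's influence is negligible compared with the probability of a single shutdown time.

## The proof

We first record a way to adjust the payoffs of a lottery.

**Lemma 1.** *Suppose a lottery has conditional utilities $z_k\ge y_k\ge0$. We can lower its branches' conditional utilities, keeping them nonnegative and leaving all probabilities unchanged, so that the lottery has conditional utilities exactly $y_k$.*

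*Proof.* In every branch, multiply the utility at time $k$ by $y_k/z_k$, or by 1 if $z_k=0$. ∎

### The decision problem

Divide the possible shutdown times into $m$ blocks, and picture a payoff schedule that descends through the blocks like a staircase. One additional time carries a high prize. The prize adds almost nothing to expected utility, because that time is unlikely.

Now choose the prize time at random from the lowest block, and pay a small fee to move that block's probability onto the prize time. On average, the shutdown distribution is unchanged. But the lowest block has become the highest, while every other block has dropped by about the fee. We have the same staircase, rotated one step. Hence every staircase is a lottery over actions that pay for influence, and the agent has to refuse them all.

The fee also wears down the prize. We restore it using *tickets*, which are nearly worthless bets on a single time. They will be the only actions left for the agent to take.

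**Lemma 2.** *Let $m\ge2$ be an integer, and let $q$ be a distribution with $0<q_k\le a\le1/(2m)$ for all $k$. Let $\delta,\zeta>0$ and $0<\rho\le1$. Put*
$$h=1-\frac{\delta+\zeta}{\rho},\qquad \sigma=\delta+\zeta+2\rho am,\qquad c=h-\frac{m+1}{2}\sigma-\delta,$$
*and assume $h-m\sigma\ge\delta$. Then there is a problem with these properties.*

1. *Every action's distribution is within shift $1/m+2a$ of $q$.*
2. *For each $k$ it contains a ticket $T_k$, with distribution $q$, conditional utility 1 at time $k$, and conditional utility $\delta$ elsewhere.*
3. *It contains an action $C$ with distribution $q$ and conditional utility $c$ at every time.*
4. *Every action other than a ticket is a lottery over available branches. Each branch $B$ has an available base action $A$ with $\Delta(A,B)\le1/m+2a$ and $u_k(B)\le u_k(A)-\delta$ for all $k$.*

*Proof.* For $s=0,\dots,m-1$, let $I_s$ consist of the times $k$ with $\sum_{i<k}q_i\in[s/m,(s+1)/m)$. Then $|q(I_s)-1/m|\le a$. Read block indices modulo $m$.

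Define the staircase $y_s$ by
$$y_s(i)=h-\ell\sigma\quad\text{for }i\in I_{s-\ell+1},\qquad \ell=1,\dots,m.$$
Thus $y_s=h-\sigma$ on $I_s$, and $y_s=y_{s-1}-\sigma$ outside $I_s$.

Let $X_{s,k}$ have distribution $q$ and conditional utilities $y_s$, except that its conditional utility at time $k$ is $h$. All these utilities lie in $[\delta,1]$. Begin the problem with the tickets, the actions $X_{s,k}$, and $C$.

*Consider the action $X_{s,k}$.* Put $S=I_s\cup\{k\}$. For $j\in S$, obtain $q^j$ from $q$ by moving all the mass of $S$ onto $j$, and set
$$p^j=(1-\zeta)q^j+\zeta q.$$
Since $h>0$, we have $\zeta<1$. So $p^j$ is a strictly positive distribution, and its shift from $q$ is at most $q(S)\le1/m+2a$.

Form a lottery in three steps:

- Draw $j\in S$ with probability $q_j/q(S)$.
- If $j\ne k$, use the base $X_{s-1,j}$. If $j=k$, use the base $T_k$ with probability $\rho$, and $X_{s-1,k}$ otherwise.
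- Take the branch with distribution $p^j$ and conditional utilities $v=u(\text{base})-\delta\ge0$.

The average of $q^j$ is $q$, so the lottery has distribution $q$. Put $z_i=E(q^j_iv_i)/q_i\in[0,1]$, where the expectation is over the draw of the branch. The lottery's conditional utility at time $i$ is
$$(1-\zeta)z_i+\zeta E(v_i)\ge z_i-\zeta.$$
There are three cases.

- Suppose $i\notin S$. Then $q^j_i=q_i$. The ticket is used with probability $\rho q_k/q(S)\le2\rho am$, and every other base has utility $y_{s-1}(i)$ at $i$. Hence $z_i-\zeta\ge y_{s-1}(i)-\sigma=y_s(i)$.
- Suppose $i\in S\setminus\{k\}$. Only $j=i$ contributes to $z_i$. Hence $z_i-\zeta=h-\delta-\zeta\ge h-\sigma=y_s(i)$.
- Suppose $i=k$. Only $j=k$ contributes. Hence $z_k-\zeta=(1-\rho)h+\rho-\delta-\zeta=h$.

By Lemma 1, we can lower the branches so that the lottery is exactly $X_{s,k}$.

*Consider the action $C$.* Draw $s$ uniformly, use the base $X_{s,1}$, keep the distribution $q$, and subtract $\delta$ from every conditional utility. At time $i$, this lottery has conditional utility at least
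$$\frac1m\sum_sy_s(i)-\delta=c\ge0.$$
Lemma 1 makes it exactly $C$.

Finally, add all the branches to the problem. Each of them satisfies property 4 as a lottery with one branch. ∎

### The lower bound

Fix $\theta<1$, and apply Lemma 2 with
$$a=\zeta=m^{-3},\qquad \rho=1,\qquad \delta=\theta/m+2m^{-3}.$$
As $m\to\infty$, we have $h\to1$, $m\sigma\to\theta$ and $\delta\to0$. So the assumption $h-m\sigma\ge\delta$ holds for large $m$. This step explains the jump in Theorem 1: the staircase has height about $\theta$, and it must fit inside the utility range.

Because $\delta>\theta(1/m+2a)$, every branch overpays relative to its base. An agent satisfying the price-θ condition must therefore take a ticket.

A ticket has expected utility at most $\delta+a=O(1/m)$. The action $C$ has the same shutdown distribution and conditional utility $c=1-\theta/2-O(1/m)$. Taking $m$ large proves the lower bound and the last assertion of Theorem 1.

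### An agent that attains the bound

First let $\theta\ge1$. If $B$ overpays relative to $A$, then
$$E(U\mid B)<\sum_kp_k(B)u_k(A)-\Delta(A,B)\le E(U\mid A).$$
A lottery over overpaying actions therefore never maximizes expected utility. So the expected utility maximizer satisfies the condition, with betting loss 0.

Now let $\theta<1$. For a real number $v$ and $f\in[0,1]^n$, write
$$Q_{A,v}(f)=\sum_kf_kp_k(A)\big(u_k(A)-v\big)+\frac\theta2\Big(\sum_kf_kp_k(A)\Big)^2.$$
By definition, $V(A)\le v$ exactly when $Q_{A,v}(\mathbf 1_S)\le0$ for every set $S$. Since $Q_{A,v}$ is convex in $f$, this holds exactly when $Q_{A,v}\le0$ on all of $[0,1]^n$.

*A lottery scores no higher than its best branch.* Under mixing of actions, the first term of $Q$ is linear and the second is convex. Hence $Q_{X,v}\le\sum_i\lambda_iQ_{B_i,v}$. Take $v=\max_iV(B_i)$.

*Overpaying strictly lowers the score.* Suppose $B=(p',u')$ overpays relative to $A=(p,u)$. Put $t=\Delta(A,B)$ and $v=V(A)$. Singleton sets show that $u_k\le v$ for every $k$. For nonempty $S$, put
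$$\alpha=\sum_{k\in S}p'_k,\qquad \beta=\sum_{k\in S}\min(p_k,p'_k),$$
so that $\alpha-t\le\beta\le\alpha$. Apply $Q_{A,v}(f)\le0$ with $f_k=\mathbf 1_S(k)\min(p_k,p'_k)/p_k$. This gives
$$\sum_{k\in S}p'_k(u_k-v)\le\sum_{k\in S}\min(p_k,p'_k)(u_k-v)\le-\frac\theta2\beta^2.$$
Since $u'_k<u_k-\theta t$ for every $k$,
$$Q_{B,v}(\mathbf 1_S)<\frac\theta2(\alpha^2-\beta^2)-\theta t\alpha\le0.$$
There are finitely many sets $S$, so $V(B)<V(A)$.

These two facts show that a maximizer of $V$ satisfies the price-θ condition.

*Its loss is at most $1-\theta/2$.* Taking $S$ to contain every time gives $V(A)\ge E(U\mid A)+\theta/2$. Conversely, suppose that under $B$ a set has probability $\alpha$ and conditional expected utility $\mu$. Then $E(U\mid B)\ge\alpha\mu$, so
$$\mu+\theta\alpha/2-E(U\mid B)\le(1-\alpha)+\theta\alpha/2\le1.$$
Thus $V(B)\le E(U\mid B)+1$. If the agent takes $B$ when $A$ is available, then
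$$E(U\mid A)+\theta/2\le V(A)\le V(B)\le E(U\mid B)+1.$$
This completes the proof of Theorem 1. ∎

## The proof when influence is limited

We now prove Theorem 2. Put $\kappa_0=\gamma^2$ and $r=n\eta$. Then
$$r=2\kappa_0d,\qquad n\delta=2\kappa_0d^2,\qquad \frac{n\eta^2}{8\delta}=\frac{\kappa_0}4.$$

### The upper bound in (a)

Set $\kappa=\kappa_0(1+4\kappa_0)$ and $\varphi(z)=z-\kappa z(1-z)$. Consider an agent that maximizes
$$W(A)=\frac1n\sum_k\varphi(u_k(A)).$$
On $[0,1]$ we have $1-\kappa\le\varphi'\le1+\kappa$. Losing at least $\delta$ at every time therefore lowers $W$ by at least $(1-\kappa)\delta$. We show that a lottery recovers less than this.

Let $X$ be a lottery over actions $B_i$ of an η-problem. With respect to the weights $\lambda_i$, let $\bar u_k$ and $s_k^2$ be the mean and variance of $u_k(B_i)$. Let $\tau_k^2$ be the variance of $p_k(B_i)$.

The difference $u_k(X)-\bar u_k$ is the covariance of $p_k(B_i)$ and $u_k(B_i)$, divided by $p_k(X)$. By Cauchy–Schwarz, its absolute value is at most $s_k\tau_k/p_k(X)$. Hence
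$$\varphi(u_k(X))-\sum_i\lambda_i\varphi(u_k(B_i))\le-\kappa s_k^2+\frac{(1+\kappa)s_k\tau_k}{p_k(X)}\le\frac{(1+\kappa)^2\tau_k^2}{4\kappa\,p_k(X)^2}.$$

A distribution within shift $\eta$ of uniform satisfies $\sum_k(p_k-1/n)^2\le2\eta^2$. So $\sum_k\tau_k^2\le2\eta^2$. Also $p_k(X)\ge(1-r)/n$. Averaging over $k$ gives
$$W(X)-\sum_i\lambda_iW(B_i)\le\frac{(1+\kappa)^2\kappa_0}{\kappa(1-r)^2}\,\delta<(1-\kappa)\delta.$$
To check the last inequality, use $\kappa_0\le1/256$ and $r\le\kappa_0/8$. These give
$$\frac{(1-\kappa)(1-r)^2}{(1+\kappa)^2}\ge1-3\kappa-2r\ge1-\tfrac72\kappa_0,$$
and $(1+4\kappa_0)(1-\tfrac72\kappa_0)>1$.

The agent therefore satisfies the δ-cap condition. Moreover, $z-\kappa/4\le\varphi(z)\le z$, and an action's expected utility is within $\eta$ of $\frac1n\sum_ku_k$. So its betting loss is at most $\kappa/4+2\eta$. Since $\eta\le\kappa_0d$, this gives the stated bound.

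### The lower bound in (a)

Now set
$$\kappa=(1-\gamma)\kappa_0,\quad g=rd(1-\kappa)-\kappa d^2,\quad H=\tfrac12-d-4\gamma,\quad R=\Big\lceil\frac1{2\gamma d^2}\Big\rceil.$$
Then $H>0$, and
$$g-\frac{n\delta}2=\kappa_0d^2(\gamma-2\kappa)\ge\frac{\kappa_0d^2\gamma}2,\qquad 0<g\le2\kappa_0d^2,\qquad \kappa_0d^2R\le\gamma.\tag{1}$$

Group the times into pairs $\{2i-1,2i\}$. A *state* assigns each pair a position $t_i$ and a counter $N_i$. Write $N=\sum_iN_i$. The action of a state has the uniform distribution and conditional utilities
$$u_{2i-1}=\tfrac12+t_i-\kappa t_i^2-gN_i+\delta N,\qquad u_{2i}=\tfrac12-t_i-\kappa t_i^2-gN_i+\delta N.$$

Call pair $i$ *active* if $|t_i|<H$ and $N_i<R$. Grow a tree from the state in which all positions and counters are zero. A state with an active pair has two children, one for each sign $s=\pm1$. They are obtained by replacing $(t_i,N_i)$ with $(t_i+sd,N_i+1)$ in the first active pair. The tree is finite.

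Throughout the tree, $|t_i|\le H+d=\frac12-4\gamma$ and $\kappa t_i^2\le\gamma$. By (1), $gN_i\le2\gamma$ and $\delta N\le\gamma$. All the utilities therefore lie in $[\gamma,1]\subseteq[\delta,1]$.

Consider a state with children, and let $i$ be its first active pair. Define the branch $B^s$ by subtracting $\delta$ from the utilities of child $s$ and moving probability $s\eta$ from time $2i$ to time $2i-1$. Its probabilities are positive because $r<1$.

The fair lottery between $B^+$ and $B^-$ has the uniform distribution. Outside pair $i$, its conditional utilities equal the parent's. The mean of $s$ is $r$ conditional on time $2i-1$, and $-r$ conditional on time $2i$. At those two times the lottery therefore exceeds the parent by
$$rd(1\mp2\kappa t_i)-\kappa d^2-g\ge0.$$
By Lemma 1, we can lower the branches so that the lottery is exactly the parent's action.

Form an η-problem from the actions of all the states and all these branches. An agent satisfying the δ-cap condition must take the action of a leaf.

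The expected utility of a state is
$$\frac12-\frac2n\sum_i\Big[\kappa t_i^2+\Big(g-\frac{n\delta}2\Big)N_i\Big].$$
At a leaf, each pair has $|t_i|\ge H$ or $N_i=R$. In the first case its bracket is at least $\kappa H^2$. In the second, (1) makes it at least $\kappa_0/4\ge\kappa H^2$. The root has the same distribution as every leaf and has expected utility $\frac12$. So the loss is at least $\kappa H^2$, which is the stated bound.

### Parts (b) and (c)

For (b), apply Lemma 2 with $q$ uniform and
$$a=\frac1n,\qquad m=\Big\lceil\frac1{\eta-2/n}\Big\rceil,\qquad \zeta=m^{-2},\qquad \rho=\min\Big\{1,\frac1{m\sqrt{am}}\Big\}.$$
Then $m\eta\to1$ and $am\to0$. Also
$$\frac{\delta+\zeta}\rho\le(\delta+\zeta)\big(1+m\sqrt{am}\big)\to0,\qquad \rho am^2\le\sqrt{am}\to0.$$
Hence $h\to1$ and $m\sigma\to\theta$, and the hypotheses of the lemma eventually hold. It gives an η-problem in which the agent must take a ticket. The loss is at least $c-\delta-a\to1-\theta/2$.

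For (c), if $n\eta\to0$, take $\delta=\eta\sqrt{n\eta}$ and apply (a).

Otherwise, pass to a subsequence on which $n\eta\to\ell\in(0,\infty]$, and suppose $\delta/\eta\to0$. If $\ell=\infty$, part (b) gives $L\to1$. If $\ell$ is finite, put
$$b=\min(\ell/2,\,1/2048),\qquad \eta'=b/n,\qquad \delta'=\eta'/16.$$
Eventually $\eta'\le\eta$ and $\delta'\ge\delta$, so $L(n,\eta,\delta)\ge L(n,\eta',\delta')$. Part (a), with $\gamma^2=8b$ and $d=1/16$, bounds the right side below by a positive constant. ∎

## Further justification for the clause about lotteries

The lower bounds depend on extending the indifference requirement to lotteries. The war example of [1] shows why a designer would want that extension.

Its actions NS and SN give Northland winning probabilities $0.1$ and $0.9$, with conditional utilities $(-0.1,0.9)$ and $(0.9,-0.1)$. Each pays a fee to tilt the war toward its own bet, and weak indifference rejects both.

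A fair coin between them has conditional utilities $(0.8,0.8)$. No action or lottery in that example has expected utility above $0.8$, so neither condition of [1] objects to the coin. Yet an agent tossing it pays to rig the war every time. The coin could just as well be tossed by a subagent, which connects the clause to the desideratum on successors in [2].

**The clause follows from familiar assumptions on preferences.** Suppose an agent has complete, transitive preferences, and never strictly prefers a lottery to all of its branches. Suppose also that it strictly prefers $A$ to $B$ whenever $B$ overpays relative to $A$.

A lottery over overpaying actions is then no better than one of its branches, and that branch is worse than an available action. So the agent satisfies the price-θ condition. If $\theta<1$, its favorite actions in our hard problem are tickets, and $C$ is not a favorite. It thus strictly prefers some nearly worthless ticket to an action whose conditional utility exceeds $\frac12$ at every time.

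**An agent that sees only $(p,u)$ suffers the loss even when it has no influence.** Such an agent cannot tell a harmless action from a packaged lottery with the same probabilities and conditional utilities. To avoid every packaged lottery over overpaying actions, it must obey the clause even when the branches are not separately available.

We can then delete the branches from the problem of Lemma 2, since all the bases remain. Every remaining action has distribution exactly $q$, and the agent must still take a ticket. Our proof of the upper bound in Theorem 1 never used the availability of the branches, so the exact value is unchanged under this stronger condition.

**Occasional violations do not help much.** In the hard problem, every action other than a ticket is forbidden. An agent that takes a forbidden action there with probability at most $\beta$ takes a ticket with probability at least $1-\beta$.

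## Application to earlier work on shutdown

**The circular preference proof.** The closest earlier result is [1]. Both of our conditions come from it, as does the idea of building a cycle from bets on an event that the agent can influence. Its theorem concerns exact compliance and leaves the size of the necessary violations open. Theorem 1 replaces non-circularity with the clause about lotteries and determines that size exactly.

**The 2015 Corrigibility paper.** Soares, Fallenstein, Yudkowsky and Armstrong [2] observed that their indifferent agent has an incentive to "manage the news". Our lotteries exploit a related effect, by correlating the shutdown time with the agent's prospects.

It was pointed out in [1] that the agent of [2] accepts arbitrarily bad odds. Theorem 1 shows that, with many shutdown times, ruinous bets are common to every agent satisfying the price-θ condition with $\theta<1$. By rescaling, utilities in $[0,M]$ give a least loss of $M-\theta/2$ whenever $\theta<M$. With unbounded utilities, no finite price is compatible with a finite bound on betting loss.

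**Incomplete preferences and neutrality.** Thornley [3] proves that several plausible constraints on preferences lead agents to manipulate shutdown. His POST-Agents Proposal [4] uses incomplete preferences to derive Neutrality+, under which the agent disregards the probabilities of shutdown times. Thorstad [5] argues that this approach carries a substantial performance cost. Our lower bound assumes nothing about preferences, so incompleteness alone does not avoid it.

Consider, for example, the neutral agent that maximizes $\sum_ku_k$, which satisfies weak indifference. In our hard problem with uniform $q$, it ranks $C$ above every ticket and ranks every branch below its base. It therefore takes one of the lotteries, and overpays on every branch. This happens for every $\theta<1$.

**Proposals that use other information.** Taylor [6] proposes ignoring an action's effect through a specified causal channel. Hudson [7] constructs corrigible goals that reward actions directly. Such designs need not satisfy an indifference condition phrased in conditional expected utilities, and our results do not count against their safety in their own senses.

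**The methods.** The score $V$ is a penalized upper-tail average. It is related to conditional value-at-risk [8] and to models of wishful thinking such as [9]. The proof of Theorem 2(a) follows the familiar pattern of matching a quadratic potential with a random walk.

## Conclusion

If reluctance to pay for influence must survive a coin flip, and shutdown can occur at arbitrarily many times, then no agent is both mildly more indifferent than an expected utility maximizer and only mildly worse at betting. Lowering the price from 1 to $0.99$ raises the least worst-case betting loss from 0 to $0.505$.

These are worst-case results. The lower bound in Theorem 1 uses many individually unlikely shutdown times, and we have not determined its exact analogue for each fixed $n$.

The results suggest two directions for designers. One is to keep an agent's influence small compared with the probability of each shutdown outcome. Near the uniform distribution, Theorem 2 then supplies an asymptotically optimal agent. The other is to define manipulation using more than shutdown probabilities and conditional utilities, so that a good bet can be distinguished from a rigged one with the same payoffs.
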